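\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}

\title{Multi-view Metric Learning when Some Views\\ Are Never Observed Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-view least-squares regression in kernel spaces when each labeled training example shows only some of the $v$ views, chosen independently of its values, and some pairs of views are never shown together. Prediction uses all the views. Assuming bounded fourth moments, we determine up to universal constants the minimax excess risk that persists with unlimited data. The result holds for every graph $G$ of jointly observed pairs and every bounded class defined by upper bounds on the norms of the per-view predictors, and it is attained by learning a block-sparse metric between the views. For the class given by Frobenius-norm metric learning, the answer is $\varphi(G)$, Haemers' eigenvalue parameter of the graph of missing pairs divided by $v$. For learners whose output lies in this class we prove three further results. The minimax rate is $\varphi(G)+\sqrt{v/N}$ when $N$ examples show uniformly random edges of a graph without isolated vertices and $N$ is at least the number of edges. In well-specified models the limiting error is that of the best induced subgraph, plus the fraction of views discarded. With $dv$ distinct pairs, $2\le d\le v/5000$, the best fixed design leaves an error of order $d^{-1/2}$ and the best randomized design an error of order $d^{-1}$.
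\end{abstract}

\section{Introduction}

This paper is about supervised multi-view learning from training data in which the views are only partly aligned. A multi-view predictor combines one function per view, and a good combination must take the dependencies between the views into account. Vector-valued reproducing kernel Hilbert spaces describe these dependencies pair by pair~\cite{kadri,minh}. Huusari, Kadri and Capponi~\cite{mvml} proposed to learn them as the blocks of a metric, a method called multi-view metric learning (MVML). They introduced block-sparse metrics in order to find which combinations of views matter, and named missing data in the views as a direction for future work.

These two questions meet when some pairs of views are never recorded on the same example. This happens when data sets are merged~\cite{dorazio}, and when each modality is paired only with one central modality~\cite{imagebind}. Some cross-covariances then cannot be estimated, however large the sample. We ask how much accuracy is lost, which method loses the least, and which pairs one should collect.

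The two extreme cases are understood. If any pair can be observed, two coordinates per example suffice for least squares~\cite{cesa}, with excess risk of order $\sqrt{v/N}$~\cite{hazan}. If no pair can be observed, an error remains~\cite{bullins}. There are methods that complete kernel matrices from other views~\cite{cvkt} or estimate each covariance block from the available examples~\cite{yu}, and there are minimax bounds for linear models with missing covariates~\cite{risebrow}. We know of no result that gives the minimax excess risk for an arbitrary set of missing pairs.

The closest work concerns matrices. Expander graphs are good deterministic sampling patterns for matrix completion~\cite{heiman}, and guarantees are known for general patterns~\cite{lee}. Bhattacharjee et al.~\cite{sparsifiers} showed that a sparse approximation of the all-ones matrix sparsifies, by entrywise multiplication, every positive semidefinite matrix with bounded entries. They also showed that about $v/\varepsilon^2$ entries are needed for such a sparsifier to have error $\varepsilon v$. Our upper bounds use this mechanism. The lower bounds need a different argument, since being unable to evaluate a risk does not prevent one from minimizing it. A perturbation of size $\varepsilon$ of a well-conditioned quadratic costs only $\varepsilon^2$ at the minimizer. We show that on every graph the unobservable perturbation can be placed in a direction of small curvature, where it costs order $\varepsilon$.

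Our contributions are the following: 1) for every pattern of missing views and every class defined by bounds on per-view norms, we determine the limiting minimax excess risk up to universal constants, and attain it by learning a block-sparse metric; 2) for the Frobenius class of MVML and uniformly sampled pairs, we find the finite-sample rate as soon as there is on average one example per observed pair; 3) for the same class, we determine the limit in well-specified models; and 4) we find the best fixed and the best randomized choices of pairs, whose errors differ quadratically. All results are for the square loss under a fourth-moment bound. In 2)--4) the learner must output a member of the class.

\section{Preliminaries}

We first recall the hypothesis classes that come from multi-view metrics, and then describe how the data are observed. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\one$ for the all-ones vector in $\R^v$, $v\ge2$, and $e=\one/\sqrt v$. The symbol $\asymp$ hides universal constants only.

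\subsection{Multi-view metrics and their hypothesis classes}

View $l$ has a kernel with a separable feature space $\cH_l$. We identify an input with its features $x=(x^1,\dots,x^v)\in\cH=\bigoplus_l\cH_l$. A positive semidefinite block operator $\bA=(\bA_{lm})$ on $\cH$, the metric, defines the matrix-valued kernel $K(x,z)_{lm}=\ip{x^l}{\bA_{lm}z^m}$~\cite{mvml}. Summing the $v$ outputs of a function in the unit ball of this kernel gives a predictor
\[
x\mapsto \ip{g}{x}=\sum_{l=1}^v\ip{g_l}{x^l},\qquad g\otimes g\preceq\bA .
\]
Learning the metric within a family amounts to taking the union of these sets of predictors.

\begin{de}[norm class]
Let $T\subset\{t\in\R_+^v:\|t\|_1\le1\}$ be nonempty, compact and closed under decreasing coordinates. Its norm class is $\cF_T=\{g\in\cH:(\|g_1\|,\dots,\|g_v\|)\in T\}$.
\end{de}

The condition $\|t\|_1\le1$ only fixes the scale. Both penalties of~\cite{mvml} give norm classes, because replacing $\bA$ by $U\bA U^*$, with $U$ a block-diagonal contraction, increases none of the norms $\|\bA_{lm}\|_F$. In particular the family $\|\bA\|_F\le1/v$ gives the \emph{Frobenius class}
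\[
\cF_2=\{g:\|g\|^2\le1/v\},\qquad T_2=\{t\in\R^v_+:\|t\|^2\le1/v\}.
\]

\subsection{Learning from incomplete views}

The risk of $g$ is $R(g)=\E(\ip gx-y)^2$. A law $P$ of $(x,y)$ is \emph{admissible} if $\E y^4\le1$ and $\E\|x^l\|^4\le1$ for all $l$. This covers labels in $[-1,1]$ with kernels bounded by one.

The learner receives $N$ independent copies of $(S,x_S,y)$, where $x_S=(x^l)_{l\in S}$. The pattern $S\subset[v]$ has a known law $\pi$ and is independent of $(x,y)$. We put $\pi_{lm}=\Pr(l,m\in S)$ and assume $\pi_{ll}>0$ for all $l$.

\begin{de}[co-observation graph]
The graph $G$ on $[v]$ joins distinct views $l,m$ if $\pi_{lm}>0$. Its number of edges is $|G|$. We write $l\simeq m$ if $l$ and $m$ are equal or adjacent. A matrix or block operator is $G$-sparse if its entry $(l,m)$ vanishes whenever $l\not\simeq m$.
\end{de}

A learner is \emph{proper} if its output $\hat g$ lies in $\cF_T$. The minimax excess risk is
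\[
\cE_N(\pi,T)=\inf_{\hat g\text{ proper}}\ \sup_{P\text{ admissible}}\Big[\E R(\hat g)-\inf_{g\in\cF_T}R(g)\Big].
\]
In this definition we take $\cH_l=\ell^2$, which contains a copy of every separable feature space. Thus upper bounds hold for all kernels, and lower bounds concern the worst kernels.

\section{Metric Learning on a Co-observation Graph}

We begin with the graph parameter that governs the problem and with two algorithms built on it. After some examples, we show that these algorithms are minimax optimal. We end the section with well-specified models.

\subsection{Sparse metrics and a graph parameter}

With $\Sigma=\E[x\otimes x]$ and $\mu=\E[yx]$, the risk is $\ip{g\otimes g}{\Sigma}-2\ip g\mu+\E y^2$. Only the first term involves unobserved blocks. If a $G$-sparse metric satisfies $\bA\succeq g\otimes g$, then $\ip\bA\Sigma$ is an upper bound on this term, and it can be estimated. The next definition measures how tight such a bound can be made.

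\begin{de}[gap of a graph]
For $t\in\R^v_+$ let
\[
\Gamma_G(t)=\min\big\{\tr\Lambda:\ -\Lambda\preceq tt^\top-M\preceq\Lambda,\ \ \Lambda\text{ diagonal},\ M\text{ symmetric and $G$-sparse}\big\}.
\]
Let $\Gamma_G(T)=\sup_{t\in T}\Gamma_G(t)$, and let
\[
\varphi(G)=\min\big\{\|ee^\top-M\|:\ M\text{ is $G$-sparse}\big\}.
\]
\end{de}

Both minima are semidefinite programs of size $v$, and in the second $M$ may be taken symmetric. The number $v\varphi(G)$ is the smallest norm of a symmetric matrix that equals $1$ on every missing pair. This is Haemers' parameter~\cite{haemers} of the complement of $G$, a two-sided relative of the Lov\'asz theta number.

\subsection{Algorithms}

Our first method applies to every norm class. For $l\simeq m$ define
\[
\hat\Sigma_{lm}=\frac1{N\pi_{lm}}\sum_{i:\,l,m\in S_i}x_i^l\otimes x_i^m,\qquad
\hat\mu_l=\frac1{N\pi_{ll}}\sum_{i:\,l\in S_i}y_ix_i^l,
\]
and set the other blocks of $\hat\Sigma$ to zero. Let $V=\sum_{l\simeq m}1/\pi_{lm}$, the sum being over ordered pairs, and let $\eta=\frac16\sqrt{V/N}$. We learn the metric and the predictor together:
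\begin{equation}\label{eq:joint}
\min_{\bA,\,g}\ \ip{\bA}{\hat\Sigma}-2\ip g{\hat\mu}+\eta\|\bA\|_F^2
\qquad\text{s.t.}\quad g\in\cF_T,\quad \bA\succeq g\otimes g,\quad \bA\text{ is $G$-sparse}.
\end{equation}

\begin{rem}
Projecting each view onto the span of its observed features keeps $(\bA,g)$ feasible and does not increase the objective. So \eqref{eq:joint} is finite-dimensional and has a solution. It is convex when $T$ is convex. The constraint $\bA\succeq g\otimes g$ says that $\bA\succeq0$, that $g$ is in its range, and that $\ip g{\bA^\dagger g}\le1$. This last expression and the Frobenius penalty are the two regularizers of MVML. The difference is that here the metric also replaces the quadratic part of the loss, as in the dual of a worst-case variance problem~\cite{lobo}.
\end{rem}

For the Frobenius class, a $v\times v$ metric computed from the graph is enough. If the symmetric matrix $M$ attains $\varphi=\varphi(G)$, then $B=M+\varphi I$ is $G$-sparse and
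\begin{equation}\label{eq:B}
ee^\top\preceq B\preceq ee^\top+2\varphi I .
\end{equation}
Write $g=f/\sqrt v$ and $z_l=\ip{f_l}{x^l}$, so that $\|f\|\le1$ and the prediction is $e^\top z$. Algorithm~\ref{alg} minimizes the convex function
\begin{equation}\label{eq:L}
L_B(f)=\E\big[z^\top Bz-2y\,e^\top z+y^2\big]=R(g)+\E\, z^\top(B-ee^\top)z
\end{equation}
in one pass, with importance-weighted gradients as in~\cite{cesa,hazan}. It needs only kernel evaluations. Its step size is given in Appendix~\ref{app:alg}.

\begin{algorithm}[t]
\caption{Multi-view regression with a $G$-sparse metric $B\succeq ee^\top$}\label{alg}
\begin{algorithmic}
\State \textbf{Initialize} $f^{(1)}=0$
\For{$i=1,\dots,N$}
\State Receive $(S,x_S,y)$ and compute $z_m=\ip{f^{(i)}_m}{x^m}$ for $m\in S$
\State Set $\nabla_l=2\big(\sum_{m\in S}B_{lm}z_m/\pi_{lm}-ye_l/\pi_{ll}\big)x^l$ for $l\in S$, and $\nabla_l=0$ otherwise
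\State Let $f^{(i+1)}$ be the projection of $f^{(i)}-\gamma\nabla$ onto the unit ball
\EndFor
\State \Return $\hat g=\frac1{N\sqrt v}\sum_{i=1}^Nf^{(i)}$
\end{algorithmic}
\end{algorithm}

\subsection{Illustration}

If no edge joins two disjoint sets $U$ and $W$ of views, the corresponding submatrix of $ee^\top-M$ is constant, so $\varphi(G)\ge\sqrt{|U||W|}/v$~\cite{haemers}. This gives the lower bounds in Table~\ref{tab}. In the first two rows, equality follows by letting $M$ agree with $ee^\top$ wherever it is allowed to. The last two rows show that a connected graph, even a dense one, can have a gap of constant order.

\begin{table}[h]
\centering
\caption{The gap of some co-observation graphs.}\label{tab}
\begin{tabular}{ll}
\toprule
Observed pairs & $\varphi(G)$\\
\midrule
all but a perfect matching & $1/v$\\
all that avoid one given view & $\sqrt{v-1}/v$\\
all that contain one of $h$ central views & at least $\lfloor(v-h)/2\rfloor/v$\\
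all at distance at most $h<v/2$ on a cycle & at least $(\lfloor v/2\rfloor-h)/v$\\
\bottomrule
\end{tabular}
\end{table}

Expanders behave differently. Let $\mathcal L$ be the Laplacian of $G$, with second smallest eigenvalue $\lambda_2$ and largest eigenvalue $\lambda_v>0$. The metric $B=I-\mathcal L/\lambda_v$ satisfies $0\preceq B-ee^\top\preceq(1-\lambda_2/\lambda_v)I$. In terms of the per-view predictions $F_l=\sqrt v z_l$, its objective is
\[
L_B=\frac1v\sum_l\E(F_l-y)^2-\frac1{v\lambda_v}\sum_{\{l,m\}\in G}\E(F_l-F_m)^2 .
\]
This is a sparse form of the ambiguity decomposition of ensembles~\cite{krogh}. It rewards disagreement between the observed pairs, whereas co-regularization penalizes it.

\subsection{Minimax bounds}

Our main result states that the gap is the price of the missing pairs.

\begin{theo}\label{th:main}
For every pattern law $\pi$ with co-observation graph $G$, every norm class $\cF_T$ and every $N\ge1$,
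\[
\frac{\Gamma_G(T)}{384}\ \le\ \cE_N(\pi,T)\ \le\ 2\,\Gamma_G(T)+5\sqrt{V/N}.
\]
The upper bound is attained by \eqref{eq:joint}. The lower bound also holds for learners that may output any measurable function of $x$. For the Frobenius class, $\Gamma_G(T_2)=\varphi(G)$.
\end{theo}

The proof is in Appendix~\ref{app:main}. The lower bound uses two-dimensional views and mixtures of Gaussian laws. Note that the limit depends on $\pi$ only through $G$: observing whole cliques of views improves on observing their pairs by at most a constant factor.

The term $\sqrt{V/N}$ is not sharp in general. For uniformly sampled pairs and the Frobenius class, we can give the exact order.

\begin{theo}\label{th:rate}
Let $G$ have no isolated vertex, let $S$ be a uniformly random edge of $G$, and let $N\ge|G|$. Then
\[
\cE_N(\pi,T_2)\asymp\varphi(G)+\sqrt{v/N}.
\]
The same holds if only laws with $\|x^l\|\le1$ and $|y|\le1$ are allowed. Algorithm~\ref{alg} with the metric \eqref{eq:B} has expected excess risk at most $20\,\varphi(G)+9\sqrt{|G|/(vN)}$.
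\end{theo}

The proof is in Appendix~\ref{app:rate}. For the complete graph, $\varphi(G)=0$ and we recover the rate of~\cite{hazan}. If at least half of the pairs are missing, some view has at least $(v-1)/2$ non-neighbors, and so $\varphi(G)\ge1/(2\sqrt v)$. The excess risk at $N=|G|$ is then at most $38\,\varphi(G)$. In this case one example per observed pair, on average, is within a constant factor of unlimited data in the minimax sense.

\subsection{Well-specified models}

The laws behind Theorem~\ref{th:main} are misspecified, and one may suspect that this is the source of the error. Let $\cE^0_N(\pi)$ be defined as $\cE_N(\pi,T_2)$, with the supremum restricted to laws such that $\E[y\mid x]=\ip{g^*}x$ for some $g^*\in\cF_2$. With $G[C]$ the subgraph induced on $C$, put
\[
\varphi_0(G)=\min_{C\subset[v]}\Big\{\frac{v-|C|}v+\frac{|C|}v\,\varphi(G[C])\Big\},
\]
where the second term is zero for $|C|\le1$.

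\begin{theo}\label{th:ws}
For every pattern law $\pi$ with co-observation graph $G$ and every $N\ge1$,
\[
\frac{\varphi_0(G)}{896}\ \le\ \cE_N^0(\pi)\ \le\ 2\,\varphi_0(G)+5\sqrt{V/N}.
\]
The lower bound already holds for centered Gaussian $x$ and noiseless labels $y=\ip{g^*}x$, and for learners that may output any $g\in\cH$.
\end{theo}

The proof is in Appendix~\ref{app:ws}. Up to constants, the only benefit of a correct model is thus that badly connected views can be discarded cheaply. This benefit can be real: in the second row of Table~\ref{tab}, $\varphi_0(G)=1/v$ while $\varphi(G)\asymp v^{-1/2}$.

\section{Choice of the Observed Pairs}

Suppose now that every example shows at most two views, and that at most $dv$ distinct pairs may be used in total. A \emph{fixed} design is a law $\pi$ with these properties. In a \emph{randomized} design, the learner selects the pairs after the law $P$ has been fixed, using random bits and, if it wishes, the earlier examples. Its excess risk is averaged over these choices.

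\begin{theo}\label{th:design}
Consider proper learners for the Frobenius class. Let $d$ be an integer with $2\le d\le v/5000$, and let $N\ge dv$.
\begin{enumerate}
\item[(i)] The smallest minimax excess risk of a fixed design is of order $d^{-1/2}$. The lower bound holds for noiseless Gaussian data.
\item[(ii)] The smallest minimax excess risk of a randomized design is of order $d^{-1}+\sqrt{v/N}$. It is attained without adaptivity, by splitting the views at random into groups of size between $d$ and $2d$ and observing pairs within groups.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:design}. Within this range of budgets, excess risk $\varepsilon$ therefore takes order $v/\varepsilon^2$ fixed pairs, or order $v/\varepsilon$ random ones. The fixed design is a spectral sparsifier of the complete graph~\cite{bss}. The randomized one is a form of the random subspace method~\cite{ho}. Its graph is a union of small cliques and has a gap of constant order, so it works only because $P$ does not depend on the split.

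\section{Conclusion}

We have determined, up to universal constants, what is lost in multi-view least squares when some pairs of views are never observed together. The loss is the cost of dominating a rank-one matrix by a sparse one, which makes block-sparse metric learning a minimax method for this problem.

Several questions remain. We have not optimized the constants. Our finite-sample rate does not cover very unequal pair frequencies, or fewer examples than edges. For patterns of more than two views, our lower bounds use unbounded features. Finally, nonlinear predictors may do better than Theorem~\ref{th:ws} allows linear ones to do.

\appendix
\section{Appendix}

For $C\subset[v]$, we write $\bar C$ for its complement, $I_C$ for the coordinate projection, and $h_C=I_Ch$. Transposition and multiplication by diagonal matrices preserve $G$-sparsity. Every pattern of positive probability is a clique of $G$.

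\subsection{Analysis of the algorithms}\label{app:alg}

\begin{lem}\label{lem:joint}
For admissible $P$ and every $g\in\cF_T$, the solution $(\hat\bA,\hat g)$ of \eqref{eq:joint} satisfies
$\E R(\hat g)\le R(g)+2\Gamma_G(T)+5\sqrt{V/N}$.
\end{lem}

\begin{proof}
Write $g_l=t_lu_l$ with $t_l\ge0$ and $\|u_l\|=1$. Let $(\Lambda,M)$ attain $\Gamma_G(t)$ and put $B=M+\Lambda$. Then $tt^\top\preceq B\preceq tt^\top+2\Lambda$. The operator with blocks $\bA_{lm}=B_{lm}\,u_l\otimes u_m$ is $G$-sparse and dominates $g\otimes g$, so $(\bA,g)$ is feasible.

Since $tt^\top\preceq\|t\|_1\diag(t)$, we have $\Gamma_G(t)\le1$. Hence $\|\bA\|_F\le\tr B\le3$. The matrix $Z_{lm}=\E\ip{u_l}{x^l}\ip{u_m}{x^m}$ is positive semidefinite with diagonal at most $1$, so
\[
\ip\bA\Sigma=\ip BZ\le t^\top Zt+2\tr\Lambda=\ip{g\otimes g}\Sigma+2\Gamma_G(t).
\]

Let $\Sigma_G=\E\hat\Sigma$, which is $\Sigma$ with the unobserved blocks set to zero. The moment assumption gives $\E\|\hat\Sigma-\Sigma_G\|_F^2\le V/N$ and $\E\|\hat\mu-\mu\|^2\le V/N$. Let $\hat J$ be the objective of \eqref{eq:joint}. By feasibility and $\|\hat g\|\le1$,
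\[
R(\hat g)-\E y^2\le\ip{\hat\bA}{\Sigma_G}-2\ip{\hat g}\mu
\le\hat J(\hat\bA,\hat g)+\frac{\|\hat\Sigma-\Sigma_G\|_F^2}{4\eta}+2\|\hat\mu-\mu\|.
\]
Use $\hat J(\hat\bA,\hat g)\le\hat J(\bA,g)$ and take expectations. This gives
\[
\E R(\hat g)\le R(g)+2\Gamma_G(t)+9\eta+\frac V{4\eta N}+2\sqrt{V/N},
\]
and the last three terms sum to $5\sqrt{V/N}$.
\end{proof}

For Algorithm~\ref{alg}, let $S$ be a uniformly random edge of a graph $G$ without isolated vertices. Let $\rho$ be the largest Euclidean norm of a column of $B$, and put
\[
d_l=|\{m:m\simeq l\}|,\qquad \delta=\frac1v\sum_l\frac1{d_l},\qquad H^2=16\,|G|\,(\rho^2+\delta).
\]

\begin{lem}\label{lem:sgd}
Let $B\succeq ee^\top$ be $G$-sparse and let $\gamma=1/(H\sqrt N)$. For admissible $P$ and every $\|f\|\le1$, Algorithm~\ref{alg} satisfies $\E R(\hat g)\le L_B(f)+H/\sqrt N$.
\end{lem}

\begin{proof}
Since $B$ is $G$-sparse, $\nabla$ is an unbiased estimate of the gradient of $L_B$ at $f^{(i)}$. We have $\pi_{lm}\ge1/|G|$ for $l\simeq m$, and $\pi_{ll}=(d_l-1)/|G|\ge d_l/(2|G|)$. As $|S|=2$, conditionally on the past,
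\[
\E\|\nabla\|^2\le8\sum_l\Big(2\sum_{m\simeq l}\frac{B_{lm}^2\|f_m^{(i)}\|^2}{\pi_{lm}}+\frac1{v\pi_{ll}}\Big)\le H^2 .
\]
Sum the inequalities $\|f^{(i+1)}-f\|^2\le\|f^{(i)}-f\|^2-2\gamma\ip\nabla{f^{(i)}-f}+\gamma^2\|\nabla\|^2$ and use the convexity of $L_B$. This gives
$\E L_B(\sqrt v\hat g)-L_B(f)\le\frac1{2\gamma N}+\frac{\gamma H^2}2=H/\sqrt N$.
Finally $R(\hat g)\le L_B(\sqrt v\hat g)$ by \eqref{eq:L}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

The upper bound is Lemma~\ref{lem:joint}. For the lower bound, the first lemma turns an unobservable correlation into excess risk, less a curvature term. The second shows that this term can be absorbed.

\begin{lem}\label{lem:two}
Let $Q_+$ be a law of $x\in(\R^2)^v$ with $\E\|x^l\|^4\le1$. Let $Q_-$ be obtained from it by changing the sign of the first coordinate of every view. Suppose that $x_S$ has the same law under $Q_+$ and $Q_-$ for every possible pattern $S$. For $t\in T$ put $\alpha=\sum_lt_lx_1^l$ and $\beta=\sum_lt_lx_2^l$, and let $0\le s\le1/2$. Then every learner, proper or not, has expected excess risk at least
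\[
\frac s2\,\E_{Q_+}[\alpha\beta]-s^2\,\E_{Q_+}[\alpha^2]
\]
on some admissible law. If $\|x^l\|\le1$ under $Q_+$, this law has $\|x^l\|\le1$ and $|y|\le1$.
\end{lem}

\begin{proof}
Let $Q=(Q_++Q_-)/2$. For $\sigma=\pm1$ define $P_\sigma$ as follows. With probability $1/2$, draw $x\sim Q_\sigma$ and set $y=0$. Otherwise draw $x\sim Q$ and set $y=\beta$. These laws are admissible by Minkowski's inequality and $\|t\|_1\le1$, and $|\beta|\le1$ if the features are bounded by one. They give the same law to the training data.

Under $(P_++P_-)/2$, the label given $x$ is $0$ or $\beta$ with equal probability. So the two risks of any function of $x$ have average at least $\E\beta^2/4$. The predictor $\beta/2-s\sigma\alpha$ belongs to $\cF_T$. Since $\E_Q[\alpha\beta]=0$, its risk under $P_\sigma$ is
\[
\tfrac12\E_{Q_\sigma}(\beta/2-s\sigma\alpha)^2+\tfrac12\E_Q(\beta/2+s\sigma\alpha)^2
=\tfrac14\E\beta^2-\tfrac s2\E_{Q_+}[\alpha\beta]+s^2\E\alpha^2 .\qedhere
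\]
\end{proof}

\begin{lem}\label{lem:rescale}
Let $u\in\R^v\setminus\{0\}$, $h\in\R_+^v$, $\kappa>0$ and $\varepsilon\ge0$. Suppose that a $G$-sparse matrix $M$ satisfies
\[
2p^\top(uh^\top-M)q\le\kappa(u^\top p)^2+\varepsilon(\|p\|^2+\|q\|^2)\qquad\text{for all }p,q\in\R^v .
\]
Then there are a set $C$ and a $G$-sparse matrix $M'$ such that
\[
\|uh_C^\top-M'\|\le2\varepsilon,\qquad \|h_{\bar C}\|^2\le4\varepsilon\kappa',\qquad\text{where }\kappa'=\kappa+\varepsilon/\|u\|^2 .
\]
\end{lem}

\begin{proof}
Let $b=M^\top u/\|u\|^2$, so that $M-ub^\top=(I-uu^\top/\|u\|^2)M$. Taking unit vectors $p\perp u$ and $q$ in the hypothesis gives $\|M-ub^\top\|\le\varepsilon$.

Taking $p=su/\|u\|^2$ gives $2s(h-b)^\top q\le\kappa's^2+\varepsilon\|q\|^2$. With $q=h-b$ and $s=\|h-b\|^2/\kappa'$, this yields $\|h-b\|^2\le\varepsilon\kappa'$.

Let $C=\{m:b_m\ge h_m/2>0\}$. Outside $C$ we have $h_m\le2|h_m-b_m|$, which gives the second claim. Let $W$ be diagonal, with entries $h_m/b_m$ on $C$ and $0$ elsewhere. Then $\|W\|\le2$ and $b^\top W=h_C^\top$, so $M'=MW$ satisfies the first claim.
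\end{proof}

\subsubsection*{The lower bound}

Fix $t\in T$. We call Euclidean vectors $\bp_1,\dots,\bp_v,\bq_1,\dots,\bq_v$ a \emph{$G$-orthogonal system} if $\ip{\bp_l}{\bq_m}=0$ whenever $l\simeq m$. Let $\psi$ be the maximum of
\[
2\ip\ba\bb-\|\ba\|^2,\qquad \ba=\sum_lt_l\bp_l,\quad \bb=\sum_lt_l\bq_l,
\]
over $G$-orthogonal systems with $\|\bp_l\|^2+\|\bq_l\|^2\le1$ for all $l$.

Take a maximizing system and a standard Gaussian vector $\xi$. Let $Q_+$ be the law of
\[
x^l=\big(\ip\xi{\bp_l},\ip\xi{\bq_l}\big)/\sqrt2 .
\]
Then $\E\|x^l\|^4\le3(\E\|x^l\|^2)^2\le1$. On a clique of $G$, the first coordinates form a centered Gaussian vector that is independent of the second coordinates. So Lemma~\ref{lem:two} applies, and with $s=1/4$ it gives excess risk at least $\psi/32$. It remains to show that $\Gamma_G(t)\le12\psi$.

The definition of $\psi$ is a semidefinite program in the Gram matrix of the system, and $I/4$ is strictly feasible. By strong duality there are a diagonal $\Lambda\succeq0$ with $\tr\Lambda=\psi$ and a $G$-sparse $M$ such that
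\[
2p^\top(tt^\top-M)q\le(t^\top p)^2+p^\top\Lambda p+q^\top\Lambda q\qquad\text{for all }p,q\in\R^v .
\]
After an arbitrarily small increase of $\Lambda$, we may assume that it is invertible. Put $h=\Lambda^{-1/2}t$. We claim that $\|hh^\top-M''\|\le12$ for some $G$-sparse $M''$.

If $\|h\|\le1$, take $M''=0$. Otherwise, apply Lemma~\ref{lem:rescale} to $\Lambda^{-1/2}M\Lambda^{-1/2}$ with $u=h$ and $\kappa=\varepsilon=1$. It gives $\|hh_C^\top-M'\|\le2$ and $\|h_{\bar C}\|^2\le8$. The matrix $M''=M'+M'^\top I_{\bar C}$ is $G$-sparse, and
\begin{equation}\label{eq:split}
hh^\top-M''=(hh_C^\top-M')+(hh_C^\top-M')^\top I_{\bar C}+h_{\bar C}h_{\bar C}^\top
\end{equation}
has norm at most $2+2+8$. This proves the claim.

Replace $M''$ by its symmetric part and multiply by $\Lambda^{1/2}$ on both sides. We obtain
\[
-12\Lambda\preceq tt^\top-\Lambda^{1/2}M''\Lambda^{1/2}\preceq12\Lambda .
\]
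Hence $\Gamma_G(t)\le12\psi$, and the excess risk is at least $\Gamma_G(t)/384$.

\subsubsection*{The identity $\Gamma_G(T_2)=\varphi(G)$}

Let the symmetric matrix $M$ attain $\varphi=\varphi(G)$. Multiplying $-\varphi I\preceq ee^\top-M\preceq\varphi I$ by $\sqrt v\diag(t)$ on both sides gives
\begin{equation}\label{eq:gammaphi}
\Gamma_G(t)\le v\|t\|^2\varphi(G).
\end{equation}
So $\Gamma_G(T_2)\le\varphi$.

Suppose that $\varphi>0$. The trace norm is dual to the operator norm. Hence there are $D_+,D_-\succeq0$ with $\tr(D_++D_-)=1$ such that $D=D_+-D_-$ has $D_{lm}=0$ for $l\simeq m$ and $e^\top De=\varphi$. Put $t_l=\sqrt{(D_++D_-)_{ll}/v}$, so that $\|t\|^2=1/v$. If $t_l=0$, row and column $l$ of $D_\pm$ vanish. Define $(K_\pm)_{lm}=(D_\pm)_{lm}/(vt_lt_m)$, with $0/0=0$. Then $K_\pm\succeq0$, the diagonal of $K_++K_-$ is at most $1$, and
\begin{equation}\label{eq:K}
\ip{K_+-K_-}{tt^\top-M}=\varphi\qquad\text{for every $G$-sparse }M .
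\end{equation}
If $-\Lambda\preceq tt^\top-M\preceq\Lambda$ with $\Lambda$ diagonal, the left side is at most $\ip{K_++K_-}\Lambda\le\tr\Lambda$. Thus $\Gamma_G(t)\ge\varphi$. \qed

\subsection{Proof of Theorem~\ref{th:rate}}\label{app:rate}

\subsubsection*{The upper bound}

Let $B$ satisfy \eqref{eq:B}, and put $\rho_0=v^{-1/2}+2\varphi$. Then $\rho\le\rho_0$ and $\|B\one-\one\|^2\le4\varphi^2v$. Row $l$ of $B$ has at most $d_l$ nonzero entries, so $(B\one)_l^2\le d_l\rho_0^2$. Divide the inequality $1\le2(B\one)_l^2+2(1-(B\one)_l)^2$ by $d_l$ and average over $l$. This gives
\begin{equation}\label{eq:deg}
\delta\le2\rho_0^2+8\varphi^2\le4\rho_0^2 ,
\end{equation}
an inequality valid for every graph. Hence $H\le9\rho_0\sqrt{|G|}$. By \eqref{eq:B} and \eqref{eq:L}, $L_B(f)\le R(f/\sqrt v)+2\varphi$ for $\|f\|\le1$. Since $N\ge|G|$, Lemma~\ref{lem:sgd} bounds the excess risk by
\[
2\varphi+9\rho_0\sqrt{|G|/N}\le20\varphi+9\sqrt{|G|/(vN)}\le20\varphi+7\sqrt{v/N}.
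\]

\subsubsection*{The lower bound of order $\sqrt{v/N}$}

This is a standard hidden-sign argument; compare~\cite{hazan}. It applies to every design with at most two views per example, adaptive or not, when $N\ge v/2$. Here $N\ge|G|\ge v/2$.

Let $r=\lceil32N/v\rceil\le34N/v$, and draw $\sigma\in\{\pm1\}^{v\times r}$ uniformly. To generate an example, take a uniform sign $y$ and independent uniform indices $j_l\in[r]$. Let $x^l$ be $y\sigma_{l,j_l}$ times the $j_l$-th basis vector.

The predictor with $f=\sigma/\sqrt{vr}$ has risk $(1-r^{-1/2})^2$. Any $f$ has risk at least $1-2\ip f\sigma/(r\sqrt v)$. The data reveal at most $2N$ signs, and the others remain uniform. So a proper learner has $\E\ip{\hat f}\sigma\le\sqrt{2N}\le\sqrt{vr}/4$. Its expected excess risk is at least
\[
\frac2{\sqrt r}-\frac1r-\frac1{2\sqrt r}\ge\frac1{2\sqrt r}\ge\frac1{12}\sqrt{v/N}.
\]
Together with Theorem~\ref{th:main}, this proves the rate for admissible laws. The laws just used are bounded, so only the term $\varphi$ remains to be proved in the bounded case.

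\subsubsection*{The lower bound of order $\varphi$ with bounded features}

We may assume that $G$ is not complete, so that $\varphi\ge1/v$. Let $t$ be as in \eqref{eq:K}, and let $\tau=\|t\|_1$. Consider random vectors $p,q\in[-1,1]^v$ with $\E p_lq_m=0$ for $l\simeq m$. Put
\[
X=\E(t^\top p)(t^\top q),\qquad Y=\E(t^\top p)^2,
\]
and let $\psi_b\ge0$ be the maximum of $2X-Y$ over their laws. We first show that $\varphi\le15\psi_b$.

Fix $\varepsilon>\psi_b$. The laws on the cube form a compact convex set, so the minimax theorem gives a $G$-sparse $M$ with
\begin{equation}\label{eq:cube}
2p^\top(tt^\top-M)q\le(t^\top p)^2+\varepsilon\qquad\text{for all }p,q\in[-1,1]^v .
\end{equation}
Write $\|Z\|_\square=\max\{p^\top Zq:p,q\in[-1,1]^v\}$. We claim that $\|tt^\top-M''\|_\square\le8\varepsilon$ for some $G$-sparse $M''$. If $\varepsilon\ge\tau^2$, take $M''=0$.

Otherwise let $b=M^\top\one/\tau$. For $p$ in the cube, the vector $p'=p-(t^\top p/\tau)\one$ is orthogonal to $t$, and $p'/2$ lies in the cube. Since $p^\top(M-tb^\top)q=p'^\top Mq$, inequality \eqref{eq:cube} gives $\|M-tb^\top\|_\square\le\varepsilon$. Taking $p=\sqrt\varepsilon\,\one/\tau$ in \eqref{eq:cube} gives $\|t-b\|_1\le\sqrt\varepsilon$. Define $C$ and $M'=MW$ as in the proof of Lemma~\ref{lem:rescale}, with $h=t$. Then $\|tt_C^\top-M'\|_\square\le2\varepsilon$ and $\|t_{\bar C}\|_1^2\le4\varepsilon$. The claim follows from \eqref{eq:split}.

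Grothendieck's inequality with Krivine's constant~\cite{krivine} states that $\sum_{l,m}Z_{lm}\ip{\mathbf u_l}{\mathbf w_m}\le1.79\|Z\|_\square$ for all real $Z$ and all vectors of norm at most $1$. If $K_\pm$ is the Gram matrix of vectors $\mathbf k_l^\pm$, then $(K_+-K_-)_{lm}$ is the inner product of $(\mathbf k_l^+,\mathbf k_l^-)$ and $(\mathbf k_m^+,-\mathbf k_m^-)$, and these have norm at most $1$. So \eqref{eq:K} gives $\varphi\le15\varepsilon$. Hence $\varphi\le15\psi_b$.

Take a maximizing law, so that $Y\le2X$ and $X\ge\varphi/30$. Multiplying $(p,q)$ by one uniform sign, we may assume that this law is symmetric. Given $(p,q)$, draw independent signs $\tilde p_l,\tilde q_l$ with means $p_l,q_l$. Independently for each view, let $x^l$ be $(\tilde p_l,0)$ or $(0,\tilde q_l)$ with equal probability. Call this law $Q_+$.

For adjacent views, $(\tilde p_l,\tilde p_m)$ is symmetric, and $(\tilde p_l,\tilde q_m)$ is a pair of centered uncorrelated signs, hence uniform. Changing the signs of the first coordinates therefore preserves the law of $(x^l,x^m)$. Moreover
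\[
\E_{Q_+}[\alpha\beta]=\frac X4,\qquad \E\alpha^2\le\frac Y4+\frac1{2v}\le\frac X2+\frac\varphi2\le15.5\,X .
\]
Lemma~\ref{lem:two} with $s=1/250$ gives excess risk at least $X/4000\ge\varphi/120000$. \qed

\subsection{Proof of Theorem~\ref{th:ws}}\label{app:ws}

\subsubsection*{The upper bound}

Let $C$ attain $\varphi_0(G)$, and let $T$ consist of the vectors of $T_2$ supported on $C$. Inequality \eqref{eq:gammaphi} for $G[C]$ gives $\Gamma_G(T)\le(|C|/v)\varphi(G[C])$. Since the model is well specified, setting $g_l^*=0$ for $l\notin C$ increases the risk by
\[
\E\Big(\sum_{l\notin C}\ip{g_l^*}{x^l}\Big)^2\le\Big(\sum_{l\notin C}\|g^*_l\|\Big)^2\le\frac{v-|C|}v .
\]
Now apply Lemma~\ref{lem:joint} to $\cF_T\subset\cF_2$.

\subsubsection*{An auxiliary program}

Consider $G$-orthogonal systems with $\sum_l(\|\bp_l\|^2+\|\bq_l\|^2)\le1$. Put
\[
\ba=\sum_le_l\bp_l,\qquad \bb=\sum_le_l\bq_l,\qquad r_l=\ip{\bp_l}{\bb-\ba}.
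\]
Let $\psi_0\ge0$ be the maximum of $e^\top r-\|r\|^2$. We show that $\varphi_0(G)\le112\,\psi_0$. As $\varphi_0(G)\le1$, we may assume that $\psi_0\le1/16$.

The vector $r$ is linear in the Gram matrix, which ranges over a compact convex set. Also $-\|r\|^2=\min_\nu(\|\nu\|^2/4-\nu^\top r)$. By the minimax theorem,
\[
\psi_0=\min_{\nu\in\R^v}\Big\{\frac{\|\nu\|^2}4+\max\,(e-\nu)^\top r\Big\},
\]
where the inner maximum is over the systems. It is nonnegative, because the zero system is allowed. Take a minimizer $\nu$ and put $u=e-\nu$. Then $\|\nu\|^2\le4\psi_0$, so $\|u\|\ge1/2$, and the inner maximum is at most $\psi_0$.

The inner maximum is a strictly feasible semidefinite program. By duality there is a $G$-sparse $M$ with
\[
p^\top(ue^\top-M)q\le(u^\top p)(e^\top p)+\psi_0(\|p\|^2+\|q\|^2)\qquad\text{for all }p,q\in\R^v .
\]
Since $e=u+\nu$,
\[
(u^\top p)(e^\top p)\le2(u^\top p)^2+\tfrac14(\nu^\top p)^2\le2(u^\top p)^2+\psi_0\|p\|^2 .
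\]
So Lemma~\ref{lem:rescale} applies with $h=e$, $\kappa=4$ and $\varepsilon=4\psi_0$, and $\kappa'\le5$. It gives $C_1$ and $M'$ with $\|ue_{C_1}^\top-M'\|\le8\psi_0$ and $|\bar C_1|/v\le80\psi_0$.

The set $C_2=\{l:u_l\ge e_l/2\}$ satisfies $|\bar C_2|/v\le4\|\nu\|^2\le16\psi_0$. Let $C=C_1\cap C_2$. Restrict $M'$ to $C\times C$ and multiply its row $l$ by $e_l/u_l\le2$. The resulting matrix is $G$-sparse and within $16\psi_0$ of $e_Ce_C^\top$. Hence $(|C|/v)\varphi(G[C])\le16\psi_0$, and $\varphi_0(G)\le(80+16+16)\psi_0$.

\subsubsection*{The lower bound}

We may assume that $\psi_0>0$. Take a maximizing system and put $\theta=e^\top r=\psi_0+\|r\|^2$. Let $\boldsymbol\omega$ be a unit vector orthogonal to the whole system, and define
\[
\tilde\bp_l=\bp_l+\frac{r_l}{\sqrt\theta}\,\boldsymbol\omega,\qquad
\mathbf c=\sum_le_l(\bq_l-\tilde\bp_l)=\bb-\ba-\sqrt\theta\,\boldsymbol\omega .
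\]
The new system is still $G$-orthogonal, and $\ip{\tilde\bp_l}{\mathbf c}=r_l-r_l=0$ for every $l$. The numbers $\tau_l=(\|\tilde\bp_l\|^2+\|\bq_l\|^2)^{1/2}$ satisfy $\sum_l\tau_l^2\le1+\|r\|^2/\theta\le2$.

For $\sigma=\pm1$ and a standard Gaussian vector $\xi$, let
\[
x^l=\frac{\big(\sigma\ip\xi{\tilde\bp_l},\ \ip\xi{\bq_l}\big)}{\sqrt2\,\tau_l},\qquad
g^\sigma_l=\frac{e_l\tau_l}2(-\sigma,1),\qquad
y=\ip{g^\sigma}x=\frac{\ip\xi{\mathbf c}}{\sqrt8},
\]
with $x^l=0$ if $\tau_l=0$. These two laws are admissible, and $g^\sigma\in\cF_2$ has zero risk. On a clique, the first coordinates are jointly independent of the second coordinates and $y$. So the law of the training data does not depend on $\sigma$.

Any $g\in\cH$ predicts $\ip\xi{\sigma\ba'+\bb'}$, where $\ba'$ and $\bb'$ do not depend on $\sigma$, and $\bb'$ lies in the span of the $\bq_l$. In particular $\bb'\perp\boldsymbol\omega$. The average of its two risks is therefore
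\[
\|\ba'\|^2+\|\bb'-\mathbf c/\sqrt8\|^2\ge\frac{\ip{\mathbf c}{\boldsymbol\omega}^2}8=\frac\theta8\ge\frac{\psi_0}8\ge\frac{\varphi_0(G)}{896}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:design}}\label{app:design}

\subsubsection*{Fixed designs}

We use Theorem~1.1 of~\cite{bss}. For $d>1$, every weighted graph on $v$ vertices with Laplacian $\mathcal L$ has a weighted subgraph with at most $\lceil d(v-1)\rceil$ edges whose Laplacian $\mathcal L'$ satisfies $\mathcal L\preceq\mathcal L'\preceq\kappa\mathcal L$, where $\kappa=(\sqrt d+1)^2/(\sqrt d-1)^2$.

Apply this to $\mathcal L=I-ee^\top$, and call the subgraph $G$. It is connected, and $B=I-\mathcal L'/\kappa$ satisfies $0\preceq B-ee^\top\preceq(1-1/\kappa)I$. So $\varphi(G)\le(1-1/\kappa)/2\le2/\sqrt d$. Since $N\ge dv\ge|G|$, Theorem~\ref{th:rate} gives excess risk $O(d^{-1/2})$.

Conversely, let $|G|\le dv$ and $|C|\ge v/2$. The average of the numbers $d_l$ in $G[C]$ is at most $4d+1\le5d$. Jensen's inequality and \eqref{eq:deg}, applied to $G[C]$, give
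\[
\varphi(G[C])\ge\frac1{4\sqrt{5d}}-\frac1{2\sqrt{|C|}}\ge\frac1{8\sqrt{5d}},
\]
because $|C|\ge80d$. Sets with $|C|<v/2$ contribute more than $1/2$ in the definition of $\varphi_0(G)$. Hence $\varphi_0(G)\ge1/(36\sqrt d)$, and Theorem~\ref{th:ws} completes the proof of (i).

\subsubsection*{Randomized designs: the upper bound}

Fix a partition of $[v]$ into $k=\lfloor v/d\rfloor$ groups of sizes between $d$ and $2d$, and permute the views uniformly at random. Let $G$ be the union of the cliques on the groups, so that $|G|\le dv$. Sample its edges uniformly.

Let $B$ be the orthogonal projection onto the vectors that are constant on each group. It is $G$-sparse, $B\succeq ee^\top$, and $\rho^2,\delta\le1/d$. Thus $H^2\le32v$. The mean of $B$ is invariant under permutations, fixes $e$ and has trace $k$. Therefore
\[
\E B=ee^\top+\frac{k-1}{v-1}(I-ee^\top)\preceq ee^\top+\frac1dI .
\]
For any $f$ in the unit ball that does not depend on the partition, \eqref{eq:L} gives $\E L_B(f)\le R(f/\sqrt v)+1/d$. By Lemma~\ref{lem:sgd}, the expected excess risk is at most $1/d+\sqrt{32v/N}$.

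\subsubsection*{Randomized designs: the lower bound}

The term $\sqrt{v/N}$ was proved in Appendix~\ref{app:rate}. For the term $1/d$, let $r=500d\le v/10$. Give each view $l$ two slots, with colors $c_l,c'_l\in[r]$, and attach a sign $\sigma_l$ to its second slot. All colors and signs are independent and uniform. Given them, an example is drawn as follows:
\begin{itemize}
\item with probability $1/2$, draw uniform signs $\xi_1,\dots,\xi_r$ and set $x^l=(\xi_{c_l},\sigma_l\xi_{c_l'})/\sqrt2$ and $y=0$;
\item with probability $1/(2r)$, set $x^l=(1,0)/\sqrt2$ for all $l$ and $y=1/\sqrt2$;
\item otherwise, set $x=0$ and $y=0$.
\end{itemize}
Write $f_l=(a_l,b_l)$, $\bar a=\sum_le_la_l$ and $\bar b=\sum_le_l\sigma_lb_l$. Let $m_j=\sum_{l:c_l=j}e_la_l+\sum_{l:c'_l=j}e_l\sigma_lb_l$. By the Cauchy--Schwarz inequality, the risk of $g=f/\sqrt v$ satisfies
\begin{equation}\label{eq:colors}
R(g)=\frac14\sum_{j=1}^rm_j^2+\frac{(1-\bar a)^2}{4r}\ge\frac{(\bar a+\bar b)^2+(1-\bar a)^2}{4r}\ge\frac{(1+\bar b)^2}{8r}.
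\end{equation}
For $a_l=e_l/\sqrt2$ and $b_l=-\sigma_le_l/\sqrt2$, the quantity $\sqrt2\,v\,m_j$ is a difference of two independent binomial variables with parameters $v$ and $1/r$. So $\E\sum_jm_j^2\le1/v$, and the expected risk of this predictor is at most
\[
\frac1{4v}+\frac{(1-2^{-1/2})^2}{4r}\le\frac{0.186}{4r}.
\]

It remains to bound $\E\bar b$ for the output of a learner. We let the learner ask whether two slots have the same color. After a positive answer, both slots are called \emph{exposed} and any signs attached to them are revealed. The law of $(x^l,x^m,y)$ is determined by the equalities among the four slots involved and by the signs that these equalities reveal. Hence the whole learning process can be simulated with at most $Q=v+4dv\le5dv$ questions.

Consider a question about an unexposed slot that has appeared in fewer than $r/2$ earlier questions. Given the past, the signs and all other colors, its color is uniform over at least $r/2$ values. So the answer is positive with probability at most $2/r$. Each question involves two slots, so at most $4Q/r$ slots are exposed in this way in expectation. At most $4Q/r$ slots appear in more than $r/2$ questions. The expected number of exposed slots is thus at most $8Q/r\le0.08\,v$.

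The signs of the unexposed slots remain uniform given all that the learner has seen. Since $\sum_lb_l^2\le1$, the Cauchy--Schwarz inequality gives $\E\bar b\ge-\sqrt{0.08}>-0.3$. By \eqref{eq:colors} and Jensen's inequality, the expected risk of the learner is at least $0.245/(4r)$. Its expected excess risk is at least $0.059/(2000\,d)$ on average over the colors and signs, and hence for some choice of them. \qed

\end{document}
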